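\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\muHT}{\hat{\mu}_{\textup{HT}}}
\newcommand{\muH}{\hat{\mu}_{\textup{H\'ajek}}}
\newcommand{\muAN}{\hat{\mu}_{\textup{AN}}}
\newcommand{\muSG}{\hat{\mu}_{\textup{SG}}}
\newcommand{\sAN}{\sigma_{\textup{AN}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The finite-sample price of adaptive normalization\\ for IPW estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An inverse probability weighted (IPW) mean can be normalized by the sample size (Horvitz--Thompson) or by the sum of the weights (H\'ajek). Khan and Ugander showed that a data-dependent normalization is asymptotically never worse than either. We determine how nearly this guarantee can hold at a fixed sample size $n$. Under overlap, the smallest achievable worst-case ratio of an estimator's mean squared error to that of the better of the two classical estimators is $1+\Theta(n^{-3/2})$. The lower bound holds already for binary responses and equal probabilities, so in large samples no estimator is exactly never worse than both. The upper bound is uniform over all response distributions with finite variance, and improves on the adaptively normalized estimator, whose ratio is $1+\Omega(n^{-1})$. The estimator attaining it also beats every fixed Trotter--Tukey normalization in a compact set excluding H\'ajek's, and can be made semiparametrically efficient. For average treatment effects, in contrast, a ratio of $1+\Omega(n^{-1})$ is unavoidable.
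\end{abstract}

\section{Introduction}

Suppose that responses $Y_1,\ldots,Y_n$ have common mean $\mu$, and that $Y_k$ is revealed only when an indicator $I_k\sim\text{Ber}(p_k)$ equals one. The probabilities $p_k$ are known, as in a survey or a randomized experiment, and we would like to estimate $\mu$. With
$$\hat S=\sum_{k=1}^n\frac{Y_kI_k}{p_k}\quad\text{and}\quad \hat n=\sum_{k=1}^n\frac{I_k}{p_k},$$
the two classical choices are $\muHT=\hat S/n$ and $\muH=\hat S/\hat n$ \cite{ht,hajek}. They are the members $\lambda=0$ and $\lambda=1$ of the family
\begin{equation}
\hat\mu_\lambda=\frac{\hat S}{(1-\lambda)n+\lambda\hat n}
\label{eq:tt}
\end{equation}
of Trotter and Tukey \cite{tt}. Khan and Ugander \cite{ku} tuned $\lambda$ from the data and arrived at the adaptively normalized estimator
$$\muAN=\frac{\hat S}{n}+\frac{\sum_k Y_kI_k(1-p_k)/p_k^2}{\sum_k I_k(1-p_k)/p_k^2}\left(1-\frac{\hat n}{n}\right).$$
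Their main result \cite[Theorem 3]{ku} is that, for bounded responses and under overlap, $\muAN$ is asymptotically normal with variance at most the smaller of the two classical asymptotic variances.

We ask what is left of this guarantee when asymptotic variance is replaced by exact mean squared error (MSE). Call
\begin{equation}
\operatorname{price}_n(\hat\mu)=\sup_{\mathcal D}\frac{\MSE(\hat\mu)}{\min\{\MSE(\muHT),\MSE(\muH)\}}-1
\label{eq:price}
\end{equation}
the \emph{price} of an estimator $\hat\mu$. The supremum is over all populations $\mathcal D$ with $\delta\le p_k\le1-\delta$ and $0<\E[Y_k^2]<\infty$. The price is the most one can lose by using $\hat\mu$, relative to an oracle that knows which classical estimator is better.

We show that the smallest possible price is of order exactly $n^{-3/2}$. Section~\ref{subsec:lower} proves the lower bound, and shows that $\muAN$ pays at least order $n^{-1}$. Sections~\ref{subsec:construct} and~\ref{subsec:properties} construct an estimator with price $O(n^{-3/2})$, where the constant depends only on $\delta$. No bound on the responses or on their higher moments is needed. The same estimator satisfies a finite-sample form of the variance bound in \cite{ku}.

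In Section~\ref{sec:apps} we show that the optimal price is compatible with the efficiency of augmented IPW (AIPW) estimation. We also show that it does not extend to the average treatment effect (ATE), for which every estimator pays at least order $n^{-1}$.

\paragraph{Motivation for the rate.}
Take $n=10$ and $p_k=1/2$, and let the $Y_k$ be random signs with mean $\mu$. With equal probabilities, $\muAN$ and $\muH$ both equal the average of the observed responses. At $\mu=0$ their MSE is about $0.229$, whereas that of $\muHT$ is $0.2$. The three asymptotic variances agree here, so a central limit theorem cannot see the difference.

For general $n$, Horvitz--Thompson wins in this example on a window of means of width about $n^{-1/2}$, by a relative margin of about $n^{-1}$. To catch up, we might subtract a small correction $b(\muH)$ from $\muH$. Informally, this changes the relative MSE at $\mu$ by $-2b'(\mu)$. The correction must essentially vanish at $\mu=\pm1$, where $\muH$ is almost perfect, so these changes integrate to zero. Error can therefore be moved out of the window but not removed. Spreading an excess of height $n^{-1}$ and width $n^{-1/2}$ over $[-1,1]$ suggests a price of $n^{-3/2}$. The main difficulty is to do this with a single estimator for all populations, including those with unequal probabilities and very heavy tails.

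\subsection{Related work}

The closest work is \cite{ku}, where finite-sample behavior is discussed heuristically and by simulation. As noted there, $\muAN$ is a version of the regression estimator of importance sampling \cite{hesterberg}. Jeunen and Gupta \cite{jg} prove that, for bounded data, the estimator using the true optimal regression coefficient has MSE at most $\MSE(\muH)+O(n^{-2})$. This is a relative error of order $n^{-1}$ at a fixed population. Zhao \cite{zhao} optimizes the control variate itself, and shows that estimating its coefficient is harmless to first order. Mani et al.\ \cite{mani} show that a similar asymptotic guarantee for prediction-powered inference fails in finite samples. Efficient estimators of $\mu$ are classical \cite{aipw,hahn}, and their finite-sample risk is studied in \cite{mou}.

On the decision-theoretic side, Karwa and Airoldi \cite{karwa} show that Horvitz--Thompson can be inadmissible when the number of observed units is random. Sudijono, Dobriban and Tchetgen Tchetgen \cite{sudijono} find the second-order term of the minimax risk in randomized experiments. Our question is different: we must track the better of two estimators at each population. We know of no earlier determination of the order of \eqref{eq:price}.

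Several of our tools are borrowed. Trading a local gain for a small global loss goes back to Hodges and Lehmann \cite{hl} and Bickel \cite{bickel}, and the calculation with $b'$ above is in the style of Levit \cite{levit}. The lower bound is a quantitative use of Blyth's limiting Bayes method \cite{blyth}. Our estimator uses a Hodges-type threshold and sample splitting as in \cite{dml}. It also uses one-sided moments, whose monotonicity is familiar from the theory of risk measures \cite{fischer}.

\section{Problem formulation and notation}

The pairs $(Y_k,X_k)$ are i.i.d.\ from $\mathcal D$, and $p_k=p(X_k)$ for a known function $p$. Given all the pairs, the $I_k\sim\text{Ber}(p_k)$ are independent. We observe $(X_k,I_k,I_kY_k)$ for each $k$ and estimate $\mu=\E[Y_1]$. The choice $X_k=p_k$ gives the covariate-free model of \cite{ku}. A ratio with zero denominator is read as zero.

\begin{assumption}[Finite variance and overlap]
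\label{ass:main}
We have $\E[Y_1^2]<\infty$, and $\delta\le p(x)\le1-\delta$ for a known $\delta\in(0,1/2]$.
\end{assumption}

The letters $C$ and $c$ denote positive constants that depend only on $\delta$ and may change from line to line. Let $N=\sum_kI_k$ and
$$w_k=\frac{I_k}{p_k},\qquad z_k=w_k-1,\qquad r(x)=\frac{1-p(x)}{p(x)}\in[\delta,1/\delta],\qquad \xi_k=w_k(Y_k-\mu).$$
Both $z_k$ and $\xi_k$ have mean zero. Writing $r_k=r(X_k)$, the moments we need are
$$\sigma^2=\E[\xi_1^2],\qquad \pi=\E[r_1],\qquad T=\E[r_1Y_1],\qquad \gamma=\E[r_1\xi_1]=T-\pi\mu.$$
Let $\eta(x)=\E[Y_1\mid X_1=x]$ and $f=\eta-\mu$. For functions of the covariates, put $\langle g,h\rangle=\E[r_1g(X_1)h(X_1)]$, with norm $\|\cdot\|_r$. Conditioning on $(Y_1,X_1)$ gives
\begin{equation}
\E[z_1^2h(X_1)^2]=\|h\|_r^2,\qquad \E[z_1h(X_1)\xi_1]=\E[r_1h(X_1)\xi_1]=\langle h,f\rangle.
\label{eq:inner}
\end{equation}

With $x=(\lambda-1)\mu$, the asymptotic variances of $\hat\mu_\lambda$ and $\muAN$ are
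\begin{align*}
\sigma_\lambda^2&=\E[(\xi_1-xz_1)^2]=\sigma^2-2x\gamma+\pi x^2,\\
\sAN^2&=\min_{y\in\R}\,(\sigma^2-2y\gamma+\pi y^2)=\var(Y_1)+\E\left[r_1(Y_1-T/\pi)^2\right].
\end{align*}
The formulas in the 2021 preprint of \cite{ku} leave out the term $\var(Y_1)$. It is common to all of these estimators and does not affect the comparisons made there.

\section{The price of adaptive normalization}

We begin with the lower bound, then construct an estimator and show that it matches this bound.

\subsection{A lower bound}
\label{subsec:lower}

Suppose that every $p_k$ equals a constant $p$, and let $a_n=\E[N^{-1}\one\{N\ge1\}]$. For $N\ge1$,
$$0\le\frac1N-\frac1{N+1}-\frac1{(N+1)(N+2)}\le\frac{8}{(N+1)(N+2)(N+3)}.$$
For fixed $j$, the mean of $\prod_{i=1}^j(N+i)^{-1}$ is $p^{-j}\prod_{i=1}^j(n+i)^{-1}$ up to an exponentially small error. Hence
\begin{equation}
a_n=\frac1{np}+\frac{1-p}{(np)^2}+O(n^{-3}).
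\label{eq:an}
\end{equation}
For responses in $\{-1,1\}$ we have
\begin{equation}
\MSE(\muHT)=\frac1{np}-\frac{\mu^2}{n},\qquad \MSE(\muH)=(1-\mu^2)a_n+\mu^2(1-p)^n.
\label{eq:binary}
\end{equation}
Since $\muAN=\muH$ here, taking $\mu=0$ and $p=\delta$ shows that
$$\operatorname{price}_n(\muAN)\ge\frac{1-\delta}{\delta n}-O(n^{-2}).$$
The next result applies to every estimator.

\begin{theorem}
\label{thm:lower}
Let $p_k=p\in(0,1)$ for all $k$. As $n\to\infty$,
$$\inf_{\hat\mu}\ \sup\ \frac{\MSE(\hat\mu)}{\min\{\MSE(\muHT),\MSE(\muH)\}}\ \ge\ 1+\left(\frac23-o(1)\right)\frac{1-p}{(np)^{3/2}},$$
where the supremum is over response distributions on $\{-1,1\}$.
\end{theorem}

\begin{proof}
Let $b=n^{-2}$ and give $\mu$ the prior $\Pi$ with density proportional to $(1-\mu^2)^{b-1}$ on $(-1,1)$. The posterior mean is $\sum_kI_kY_k/(N+2b)$, and its Bayes risk given $N$ is $\E_\Pi[1-\mu^2]/(N+2b)$. When $N=0$ this equals $\E_\Pi[\mu^2]$, and when $N\ge1$ we have $N+2b\le(1+2b)N$. So every estimator satisfies
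$$\E_\Pi[\MSE(\hat\mu)]\ge\frac{\E_\Pi[\MSE(\muH)]}{1+2b}.$$
It follows that the supremum in the theorem is at least $(1+2b)^{-1}(1-y_n)^{-1}$, where
$$y_n=\frac{\int_{-1}^1\big(\MSE(\muH)-\MSE(\muHT)\big)_+(1-\mu^2)^{b-1}\,d\mu}{\int_{-1}^1\MSE(\muH)(1-\mu^2)^{b-1}\,d\mu}.$$
By \eqref{eq:an} and \eqref{eq:binary}, the denominator is at most $2a_n+(1-p)^n/b\sim2/(np)$. For large $n$ the numerator is at least
$$\int_{-1}^1\left(a_n-\frac1{np}-\Big(a_n-\frac1n\Big)\mu^2\right)_+d\mu=\frac43\,\frac{(a_n-1/(np))^{3/2}}{(a_n-1/n)^{1/2}}\sim\frac43\,\frac{1-p}{(np)^{5/2}}.$$
Since $b=o(n^{-3/2})$, the result follows.
\end{proof}

\subsection{Constructing the estimator}
\label{subsec:construct}

We subtract two terms from $\muH$. The first is a control variate, used only when the data indicate that it helps. The second is a small shrinkage term that redistributes the remaining error. Throughout, set
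$$\kappa=\delta^2/8,\qquad u=\log n,\qquad M=\lfloor\kappa n\rfloor,\qquad m=\lfloor M/u\rfloor.$$

\paragraph{A direction that improves on every $\lambda$.}
By \eqref{eq:inner}, subtracting $n^{-1}\sum_kz_kh(X_k)$ from $\muH$ changes the asymptotic variance by $\|h\|_r^2-2\langle h,f\rangle$. To first order, the family \eqref{eq:tt} corresponds to constant $h$. We instead use multiples of
$$\psi=1-\frac{\delta}{2r},\qquad\text{and put}\qquad \nu=\|\psi\|_r^2,\quad \beta=\frac{\gamma}{\nu},\quad d=\frac{\gamma}{\sqrt\nu}.$$
Because $f(X_1)$ has mean zero, $\langle\psi,f\rangle=\langle1,f\rangle=\gamma$. On the other hand $1/2\le\psi\le1-4\kappa$, so $\delta/4\le\nu\le(1-4\kappa)^2\pi$. Thus $\psi$ gives the same covariance as the constant $1$, with less variance. In particular $2x\gamma\le(1-4\kappa)(d^2+\pi x^2)$, that is,
\begin{equation}
\sigma^2-2x\gamma+\pi x^2\ \ge\ \sigma^2-(1-4\kappa)d^2+4\kappa\pi x^2\qquad\text{for all }x\in\R.
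\label{eq:slack}
\end{equation}
The best multiple $\beta\psi$ lowers the variance by $d^2$. By \eqref{eq:slack}, we can give up a fraction $4\kappa$ of this gain and still be ahead of every $\hat\mu_\lambda$.

\paragraph{Choosing the control variate from the data.}
Let $H_j$ be the H\'ajek estimator computed from the first $j$ units, and define
\begin{gather*}
\hat\gamma_j=\frac1j\sum_{k\le j}r_kw_k(Y_k-H_j),\qquad \hat\nu_j=\frac1j\sum_{k\le j}r_k\psi(X_k)^2,\\
\hat\beta=\frac{\hat\gamma_M}{\hat\nu_M},\qquad \hat d=\frac{\hat\gamma_m}{\sqrt{\hat\nu_m}},\qquad \hat\sigma^2=\frac1m\sum_{k\le m}w_k^2(Y_k-H_m)^2.
\end{gather*}
Let $\hat\eta$ be an arbitrary estimate of $\eta$ built from the first $m$ units, and let $g$ be $\hat\eta-H_m$ clipped to $[-u\hat\sigma,u\hat\sigma]$. A regression is needed only in Section~\ref{subsec:aipw}; elsewhere one may take $\hat\eta=H_m$, so that $g=0$. We evaluate $g$ on the next $m$ units through
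$$\hat\ell=\frac1m\sum_{k=m+1}^{2m}r_k\left\{(1+\kappa)g(X_k)^2-2g(X_k)w_k(Y_k-H_m)\right\}.$$
We then choose a function $h$ and an index $J$ by the first of the following rules that applies.
\begin{enumerate}
\item If $\hat\ell+(1-2\kappa)\hat d^2<-\hat\sigma^2/u$, take $h=g$ and $J=2m$.
\item If $|\hat\beta|>\hat\omega:=\min\{\kappa|H_M|,\,u^2\hat\sigma/\sqrt n\}$, take $h=\hat\beta\psi$ and $J=M$.
\item Otherwise, take $h=0$ and $J=M$.
\end{enumerate}
The control variate is $U=n^{-1}\sum_{k>J}z_kh(X_k)$.

\paragraph{The shrinkage term.}
For $y\in\R^n$, let $s(y)=(n^{-1}\sum_k|y_k|^3)^{1/3}$, and let $y^+$ and $y^-$ be the vectors of positive and negative parts. Define
\begin{equation}
F(t,y)=\frac{t\,s(y)}{|t|+s(y)}+2s(y^+)-2s(y^-).
\label{eq:F}
\end{equation}
With residuals $e_k=w_k(Y_k-\muH)$ and a tuning constant $K$, our \emph{safeguarded estimator} is
\begin{equation}
\muSG=\muH-U-\frac{K}{n^{3/2}}\,F\big(\sqrt n\,\muH,\,e\big).
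\label{eq:sg}
\end{equation}
The first term of \eqref{eq:F} shrinks towards zero, which helps in the window where $\muHT$ can win. It involves an estimated scale, whose fluctuations could do harm when the responses are skewed. The other two terms make $F$ nondecreasing in every argument. This monotonicity is what lets us bound the MSE without a normal approximation or higher moments.

\subsection{Properties of the safeguarded estimator}
\label{subsec:properties}

\begin{theorem}
\label{thm:main}
There are constants $C_0,C,c>0$, depending only on $\delta$, such that the following hold whenever $C_0\le K\le\sqrt n/C_0$, for every population satisfying Assumption~\ref{ass:main} and every choice of $\hat\eta$.
\begin{enumerate}[(i)]
\item $\MSE(\muSG)\le\left(1+CKn^{-3/2}\right)\min\{\MSE(\muHT),\MSE(\muH)\}$.
\item $\MSE(\muSG)\le(1-c/n)\MSE(\hat\mu_\lambda)$ for every $\lambda$ with $\delta\le|\lambda-1|\le1/\delta$.
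\item $n\MSE(\muSG)\le\left(1+C(\log n)^4/n\right)\sAN^2+n\mu^2(1-\delta)^n$.
\end{enumerate}
\end{theorem}

Taking $K=C_0$ in (i) and $p=\delta$ in Theorem~\ref{thm:lower}, we obtain, for all large $n$,
$$c\,n^{-3/2}\le\inf_{\hat\mu}\operatorname{price}_n(\hat\mu)\le C\,n^{-3/2}.$$
The choice $K=\log n$ avoids computing $C_0$ and costs a logarithmic factor.

Since $\delta$ may be decreased, (ii) covers any given compact subset of $\R\setminus\{1\}$. Some gap around $\lambda=1$ is necessary. In the model of Theorem~\ref{thm:lower}, an estimator that matched $\hat\mu_\lambda$ for all $\lambda\in[0,1)$ would match $\muHT$ and, by continuity, $\muH$. Part (iii) shows that nothing is lost relative to the limiting variance in \cite{ku}. Its last term comes from the event that no response is observed.

The proof rests on three lemmas, which are proved in Appendix~\ref{sec:proofs} under the hypotheses of the theorem. Their constants do not depend on $K$, or on $C_0$ once it is large. When $\sigma>0$, define
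$$\theta=\frac{\sqrt n\,\mu}{\sigma},\qquad L=\frac1{\sigma^2}\E\left[\xi_1^2\min\left\{1,\frac{\xi_1^2}{n\sigma^2}\right\}\right]\in(0,1],\qquad \Gamma=\frac1{1+\theta^2}+n^{1/6}L.$$
So $\Gamma$ is appreciable when the mean is close to zero or the tails are heavy. The control variate loses at most a multiple of $\Gamma$, up to smaller terms, and the shrinkage term gains a multiple of $K\Gamma$.

\begin{lemma}
\label{lem:fixed}
If $|\lambda-1|\le1/\delta$, then $n\MSE(\hat\mu_\lambda)\ge(1-C/n)\sigma_\lambda^2$. Also,
$$n\MSE(\muH)\le(1+C/n)\sigma^2+n\mu^2(1-\delta)^n.$$
\end{lemma}

\begin{lemma}
\label{lem:cv}
Let $\sigma>0$ and $\Delta=n\{\MSE(\muH-U)-\MSE(\muH)\}+\frac\kappa2n\E[U^2]$. Then
\begin{align}
\Delta&\le\frac{C\sigma^2}{n}\left(\Gamma+n^{-1/2}\right),\label{eq:cv1}\\
\Delta&\le-(1-4\kappa)d^2+\min\left\{2\pi\kappa^2\mu^2,\frac{Cu^4\sigma^2}{n}\right\}+\frac{C\sigma^2}{n}(1+\Gamma).\label{eq:cv2}
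\end{align}
\end{lemma}

\begin{lemma}
\label{lem:shrink}
If $\sigma>0$, then
$$n\{\MSE(\muSG)-\MSE(\muH-U)\}\le-\frac{K\Gamma\sigma^2}{6n}+\frac{CK\sigma^2}{n^{3/2}}+\frac\kappa2n\E[U^2].$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis forces $n\ge C_0^4$, so we may assume that $n$ is large in terms of $\delta$. If $\sigma=0$, both corrections in \eqref{eq:sg} vanish and $\MSE(\muSG)=\MSE(\muH)\le\mu^2(1-\delta)^n$. All claims then follow from Lemma~\ref{lem:fixed}, because $\sigma_\lambda^2\ge\delta^3\mu^2$ in (ii). So let $\sigma>0$. By Lemma~\ref{lem:shrink},
\begin{equation}
n\MSE(\muSG)\le n\MSE(\muH)+\Delta-\frac{K\Gamma\sigma^2}{6n}+\frac{CK\sigma^2}{n^{3/2}}.
\label{eq:master}
\end{equation}
Insert \eqref{eq:cv1}. For large $C_0$ the terms containing $\Gamma$ have negative sum, and Lemma~\ref{lem:fixed} at $\lambda=1$ gives $\sigma^2\le2n\MSE(\muH)$. This proves the comparison with $\muH$ in (i). The comparison with $\muHT$ follows from (ii) at $\lambda=0$.

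Now insert \eqref{eq:cv2} in \eqref{eq:master} instead. Using Lemma~\ref{lem:fixed} and $C_0\le K\le\sqrt n$,
\begin{multline}
n\MSE(\muSG)\le\sigma^2-(1-4\kappa)d^2+\min\left\{2\pi\kappa^2\mu^2,\frac{Cu^4\sigma^2}{n}\right\}\\+\frac{\sigma^2}{n}\left(C-\frac{K\Gamma}{12}\right)+n\mu^2(1-\delta)^n.
\label{eq:master2}
\end{multline}
By \eqref{eq:slack}, $\sigma^2-(1-4\kappa)d^2\le\sAN^2$. Also $\sigma^2\le\var(Y_1)/\delta\le\sAN^2/\delta$. This proves (iii).

For (ii), apply \eqref{eq:slack} with $x=(\lambda-1)\mu$. Since $x^2\ge8\kappa\mu^2$, it gives $\sigma_\lambda^2\ge\sigma^2-(1-4\kappa)d^2+32\pi\kappa^2\mu^2$. Combine this with \eqref{eq:master2}, Lemma~\ref{lem:fixed} and $\sigma_\lambda^2\le C(\sigma^2+\mu^2)$. For large $n$ we get
$$n\{\MSE(\hat\mu_\lambda)-\MSE(\muSG)\}\ge c_1\mu^2+\frac{\sigma^2}{n}\left(c_1\theta^2+\frac{K}{12(1+\theta^2)}-C_1\right),$$
where $c_1,C_1>0$ depend only on $\delta$, and we used $\mu^2=\theta^2\sigma^2/n$. The bracket is at least $\sqrt{c_1K/3}-c_1-C_1$, which exceeds $1$ for large $C_0$. The right side is then at least $c(\sigma^2+\mu^2)/n$. Since \eqref{eq:master2} also gives $n\MSE(\muSG)\le C(\sigma^2+\mu^2)$, part (ii) follows.
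\end{proof}

\section{Applications}
\label{sec:apps}

We now look at three settings in which the choice of normalization arises. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{AIPW estimation}
\label{subsec:aipw}

Under the first rule of Section~\ref{subsec:construct}, $\muH-U$ is a form of the AIPW estimator. Theorem~\ref{thm:main} holds however poor the regression $\hat\eta$ is. When the regression is good, we also receive its full benefit.

\begin{assumption}[Consistency]
\label{ass:cons}
As $n\to\infty$, $\|\hat\eta-\eta\|_r\to0$ in probability.
\end{assumption}

\begin{theorem}
\label{thm:eff}
Suppose Assumptions~\ref{ass:main} and~\ref{ass:cons} hold and $0\le K\le\sqrt n$. Then
$$\sqrt n(\muSG-\mu)=\frac1{\sqrt n}\sum_{k=1}^n\left\{\eta(X_k)-\mu+w_k(Y_k-\eta(X_k))\right\}+o_P(1).$$
The limit is therefore normal with variance $\sAN^2-\E[r_1(\eta(X_1)-T/\pi)^2]$.
\end{theorem}

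This variance is the semiparametric efficiency bound \cite{aipw,hahn}. It is strictly below $\sAN^2$ unless $\eta$ is constant. For Euclidean covariates, nearest neighbor regression is $L^2$-consistent for every distribution with $\E[Y_1^2]<\infty$ \cite{stone}. Fitted to the observed responses, it satisfies Assumption~\ref{ass:cons}, by overlap. So in the model of \cite{ku}, efficiency does not increase the order of the optimal price.

\subsection{ATE estimation}

Suppose that we observe the potential outcome $Y_k(I_k)$ and want $\tau=\E[Y_k(1)-Y_k(0)]$. Let $\hat\tau_{\textup{HT}}$ and $\hat\tau_{\textup{H\'ajek}}$ be the differences of the corresponding estimators in the two arms. Theorem~\ref{thm:main} applies to each arm separately, but its analogue for the difference is false.

\begin{theorem}
\label{thm:ate}
Let $p_k=1/2$. For all large $n$ and every estimator $\hat\tau$, there are normal potential outcomes with unit variance for which
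$$\MSE(\hat\tau)\ge\left(1+\frac1{20n}\right)\min\{\MSE(\hat\tau_{\textup{HT}}),\MSE(\hat\tau_{\textup{H\'ajek}})\}.$$
\end{theorem}

The reason is that $\hat\tau_{\textup{HT}}$ wins whenever the two arm means nearly sum to zero, whatever the value of $\tau$. There is no narrow window of values of $\tau$ from which error could be moved.

\subsection{Policy evaluation}

To evaluate a fixed deterministic policy from randomized logs, let $I_k$ indicate that the logged action agrees with the policy, and let $Y_k$ be the outcome under the policy's action. Then $\muHT$ and $\muH$ are the ordinary and self-normalized importance sampling estimates of the policy value. Under Assumption~\ref{ass:main}, Theorem~\ref{thm:main} gives an estimator whose MSE exceeds the smaller of theirs by $O(n^{-5/2})$. For such policies this improves on the $O(n^{-2})$ remainder in \cite{jg}, without knowledge of an optimal coefficient.

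\section{Discussion}

Being never worse than both Horvitz--Thompson and H\'ajek is possible asymptotically, but not at any large fixed sample size. The unavoidable relative loss is of order $n^{-3/2}$, which is smaller than the order $n^{-1}$ at which the two estimators first differ when their asymptotic variances agree.

Our upper bound is a statement about rates. The constants, including the sample size at which Theorem~\ref{thm:main} starts to apply, are very large and have not been optimized, and we make no claim about the performance of $\muSG$ in small samples. We do not know the leading constant of the optimal price, or its exact dependence on $\delta$. It would also be interesting to find the price for estimated propensities and for dependent sampling indicators.

\begin{thebibliography}{99}

\bibitem{bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press, 1983.

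\bibitem{blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics}, 22:22--42, 1951.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem{fischer} T.~Fischer. Risk capital allocation by coherent risk measures based on one-sided moments. \emph{Insurance: Mathematics and Economics}, 32:135--146, 2003.

\bibitem{hahn} J.~Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331, 1998.

\bibitem{hajek} J.~H\'ajek. Comment on a paper by D.~Basu. In \emph{Foundations of Statistical Inference}. Holt, Rinehart and Winston, 1971.

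\bibitem{hesterberg} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.

\bibitem{hl} J.~L. Hodges and E.~L. Lehmann. The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics}, 23:396--407, 1952.

\bibitem{ht} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685, 1952.

\bibitem{jg} O.~Jeunen and S.~Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. In \emph{SIGIR}, 2026. arXiv:2602.14914.

\bibitem{karwa} V.~Karwa and E.~M. Airoldi. On the admissibility of Horvitz--Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234, 2023.

\bibitem{ku} S.~Khan and J.~Ugander. Adaptive normalization for IPW estimation. \emph{Journal of Causal Inference}, 11, 2023. Theorem numbers refer to arXiv:2106.07695, 2021.

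\bibitem{levit} B.~Ya. Levit. On asymptotic minimax estimates of the second order. \emph{Theory of Probability and its Applications}, 25:552--568, 1981.

\bibitem{mani} P.~Mani, P.~Xu, Z.~C. Lipton, and M.~Oberst. No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

\bibitem{maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.

\bibitem{mou} W.~Mou, M.~J. Wainwright, and P.~L. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

\bibitem{aipw} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem{stone} C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620, 1977.

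\bibitem{sudijono} T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

\bibitem{tt} H.~F. Trotter and J.~W. Tukey. Conditional Monte Carlo for normal samples. In \emph{Symposium on Monte Carlo Methods}. Wiley, 1956.

\bibitem{zhao} J.~Zhao. Optimal control variates for survey sampling and causal inference. arXiv:2608.15333, 2026.

\end{thebibliography}

\appendix

\section{Technical proofs}
\label{sec:proofs}

Throughout, $n$ is large in terms of $\delta$. In particular $u\ge4$, $2m<M$, $M\ge cn$ and $m\ge cn/u$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and set
$$\Psi=\frac1n\sum_{k=1}^n\xi_k,\qquad Z=\frac1n\sum_{k=1}^nz_k,\qquad D_j=\frac{\sum_{k\le j}\xi_k}{\sum_{k\le j}w_k},\qquad A_j=\Big(\frac1j\sum_{k\le j}\xi_k^2\Big)^{1/2}.$$
If one of the first $j$ responses is observed, then $D_j=H_j-\mu$. Otherwise $D_j=H_j=0$. In both cases $w_k(Y_k-H_j)=\xi_k-w_kD_j$ for $k\le j$, and so
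\begin{equation}
|\hat\sigma-A_m|\le|D_m|/\delta.
\label{eq:sigmahat}
\end{equation}
Since $\Psi=(1+Z)D_n$, the linearization error of $\muH$ is $\rho:=D_n-\Psi=-ZD_n$.

Both corrections in \eqref{eq:sg} vanish when $N=0$. For any statistic $W$ with this property,
\begin{equation}
\MSE(\muH-W)=\E[(D_n-W)^2]+\mu^2\P(N=0),\qquad \P(N=0)\le(1-\delta)^n.
\label{eq:empty}
\end{equation}
Finally, let $\bar\zeta$ be the average of i.i.d.\ mean-zero variables $\zeta_k$, where $\zeta_k$ is a function of unit $k$. Expanding the products and using $|z_k|\le1/\delta$ gives
\begin{equation}
|\E[\bar\zeta^2Z]|+\E[\bar\zeta^2Z^2]\le C\,\E[\zeta_1^2]/n^2.
\label{eq:mixed}
\end{equation}

\subsection{Bounds on sampling errors}

In this subsection $\sigma>0$. We call a random variable $R$ \emph{small} if $|R|\le R'+R''$ for nonnegative $R',R''$ with
$$\|R'\|_q\le Cq^{3/2}\sigma/\sqrt n\quad\text{for }2\le q\le u,\qquad \|R''\|_2\le C\sigma\sqrt{L/n}.$$
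A small variable has $\E[R^2]\le C\sigma^2/n$, and a sum of boundedly many small variables is small. By the conditional Minkowski and Jensen inequalities, if $R$ is small then so is $\E[R^2\mid\mathcal G]^{1/2}$, for any $\sigma$-field $\mathcal G$.

\begin{lemma}
\label{lem:small}
The following variables are small.
\begin{enumerate}[(a)]
\item For a fixed set $S\subseteq\{1,\ldots,n\}$ and a function $v$ with $|v|\le C$,
$$\frac1n\sum_{k\in S}\big(v(X_k)\xi_k-\E[v(X_k)\xi_k]\big)\quad\text{and}\quad\frac\sigma n\sum_{k\in S}\big(v(X_k)-\E[v(X_k)]\big).$$
The function $v$ may depend on units outside $S$, with the expectations then taken conditionally on those units.
\item $D_n$, $D_M$, $D_m/u$ and $\sqrt n\,\rho$.
\item $\hat\beta-\beta$ and $(\hat d-d)/u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi_k=\xi_k'+\xi_k''$ with $\xi_k'=\xi_k\one\{|\xi_k|\le\sigma\sqrt n\}$, so that $\E[(\xi_k'')^2]\le\sigma^2L$. We use Bernstein's inequality in moment form \cite[Chapter 2]{blm}: a sum of independent centered variables, each bounded by $b$ and with total variance $V$, has $L^q$ norm at most a universal multiple of $\sqrt{qV}+qb$.

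(a) For the first variable, let $R'$ and $R''$ be the absolute values of the centered sums formed from $\xi'$ and $\xi''$. Then $\|R'\|_q\le Cq\sigma/\sqrt n$ for all $q\ge2$, and $\|R''\|_2^2\le C\sigma^2L/n$. For the second variable, take $R''=0$. If $v$ depends on other units, condition on them.

(b) For $j\in\{m,M,n\}$ let $\Omega_j=\{\sum_{k\le j}w_k<j/2\}$. By Hoeffding's inequality, $\Omega_j$ has probability at most $Ce^{-cn/u}$, even conditionally on any one unit. Now $D_j$ is zero or a weighted average of the observed $Y_k-\mu$, and $w_k\ge1$ for observed units. Hence
$$|D_j|\le\max_k|\xi_k|\le\sigma\sqrt n+\Big(\sum_k(\xi_k'')^2\Big)^{1/2}.$$
On $\Omega_j$, the first term has $L^q$ norm at most $C\sigma\sqrt n\,e^{-cn/u^2}$ for $q\le u$. The second has second moment at most $Cn\sigma^2Le^{-cn/u}$. So even $\sqrt nD_j\one_{\Omega_j}$ is small, and hence so is $\sqrt n\rho\one_{\Omega_n}$.

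Off $\Omega_j$ we have $(j/n)|D_j|\le2|n^{-1}\sum_{k\le j}\xi_k|$, which is small by (a). Off $\Omega_n$ we have $\sqrt n|\rho|\le2\sqrt n|Z|(|\Psi'|+|\Psi''|)$, where $\Psi'$ and $\Psi''$ are the centered averages of $\xi'$ and $\xi''$. By Hoeffding's inequality $\|\sqrt nZ\|_{2q}\le C\sqrt q$, so
$$\|\sqrt nZ\Psi'\|_q\le\|\sqrt nZ\|_{2q}\|\Psi'\|_{2q}\le Cq^{3/2}\sigma/\sqrt n.$$
By \eqref{eq:mixed}, $\|\sqrt nZ\Psi''\|_2^2\le C\sigma^2L/n$.

(c) We have $\hat\gamma_j-\gamma=j^{-1}\sum_{k\le j}(r_k\xi_k-\gamma)-D_j\,j^{-1}\sum_{k\le j}r_kw_k$. By (a) and (b), both $(j/n)(\hat\gamma_j-\gamma)$ and $(j/n)\sigma(\hat\nu_j-\nu)$ are small. The claim follows because $\hat\nu_j,\nu\in[\delta/4,1/\delta]$ and $|\gamma|\le\sigma/\delta$.
\end{proof}

By \eqref{eq:sigmahat} and part (b), $\E[\hat\sigma^2]\le C\sigma^2$. The next lemma bounds the cost of crossing either threshold by chance.

\begin{lemma}
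\label{lem:tail}
Let $R\ge0$ be small, and let $c_0>0$ depend only on $\delta$. Then
\begin{align}
\E\big[R^2\one\{R\ge c_0|\mu|\}\big]&\le\frac{C\sigma^2}{n}\left(L+\frac1{1+\theta^2}\right),\label{eq:tail1}\\
\E\big[R^2\one\{R\ge c_0u^2\hat\sigma/\sqrt n\}\big]&\le\frac{C\sigma^2}{n}\left(uL+\frac1n\right).\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
Considering which of $R'$ and $R''$ is larger gives, for $t>0$ and $q\ge2$,
\begin{equation}
R^2\one\{R\ge t\}\le4(R'')^2+4(R')^q(2/t)^{q-2}.
\label{eq:markov}
\end{equation}
Taking $q=4$ proves \eqref{eq:tail1} when $|\theta|\ge1$. When $|\theta|<1$, use $\E[R^2]\le C\sigma^2/n$.

For \eqref{eq:tail2}, we may replace $R$ by the larger small variable $R+|D_m|/u$. On the event in question, \eqref{eq:sigmahat} then gives
$$A_m\le\frac{\sqrt nR}{c_0u^2}+\frac{uR}{\delta}\le\frac{C\sqrt nR}{u^2}.$$
So either $R\ge cu^2\sigma/\sqrt n$ or $A_m<\sigma/2$. By \eqref{eq:markov} with $q=u$, the first possibility contributes at most
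$$\frac{C\sigma^2}{n}\left(L+u^3(C/\sqrt u)^{u-2}\right)\le\frac{C\sigma^2}{n}\left(L+\frac1n\right).$$
By Cauchy--Schwarz applied to $(R')^2$, the second contributes at most $C(\sigma^2/n)\{L+\P(A_m<\sigma/2)^{1/2}\}$.

It remains to show that $\P(A_m<\sigma/2)\le C(uL)^2$, and we may assume $L\le1/2$. The variables $\zeta_k=\min\{\xi_k^2,n\sigma^2\}$ satisfy $\E[\zeta_k]\ge\sigma^2(1-L)\ge\sigma^2/2$ and $\E[\zeta_k^2]\le n\sigma^4L$. A sum of independent nonnegative variables falls at least $t$ below its mean with probability at most $\exp(-t^2/(2\sum_k\E[\zeta_k^2]))$ \cite{maurer}. Taking $t=m\sigma^2/4$ gives
$$\P(A_m<\sigma/2)\le\exp\left(-\frac{m}{32nL}\right)\le C(uL)^2.\qedhere$$
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}

Let $\zeta_k=\xi_k-(\lambda-1)\mu z_k$, which has mean zero and variance $\sigma_\lambda^2$. Whenever $1+\lambda Z\ne0$, we have $\hat\mu_\lambda-\mu=\bar\zeta/(1+\lambda Z)$. For all $y\ne-1$,
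$$(1+y)^{-2}\ge1-2y-3y^2.$$
Indeed, this follows from convexity when $y>-1$, and the right side is nonpositive when $y\le-1$. Hence $(\hat\mu_\lambda-\mu)^2\ge\bar\zeta^2(1-2\lambda Z-3\lambda^2Z^2)$ in all cases, and \eqref{eq:mixed} gives the first claim.

For the second, by \eqref{eq:empty} we need only bound $\E[D_n^2]$, and we may assume $\sigma>0$. Since $\rho=-Z\Psi-Z\rho$,
$$\E[D_n^2]=\frac{\sigma^2}{n}-2\E[Z\Psi^2]-2\E[Z\Psi\rho]+\E[\rho^2].$$
Lemma~\ref{lem:small}(b) gives $\|\rho\|_2\le C\sigma/n$. With \eqref{eq:mixed} and Cauchy--Schwarz, each of the last three terms is at most $C\sigma^2/n^2$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:cv}}

We first reduce the lemma to a pointwise bound, and then treat the three rules in turn.

\paragraph{Conditioning on the selection.}
Let $\mathcal F_j$ be generated by the first $j$ units. Then $J$ is a stopping time and $h$ is $\mathcal F_J$-measurable. Also $|h|\le\max\{u\hat\sigma,|\hat\beta|\}$, so $U$ is square integrable. Put $\alpha=1-J/n\in[1-\kappa,1]$. By \eqref{eq:inner},
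$$\E[U\mid\mathcal F_J]=0,\qquad n\E[U^2\mid\mathcal F_J]=\alpha\|h\|_r^2,\qquad n\E[\Psi U\mid\mathcal F_J]=\alpha\langle h,f\rangle.$$
The variable $Q=\E[n\rho^2\mid\mathcal F_J]^{1/2}$ is small, and
$$2n\big|\E[\rho U\mid\mathcal F_J]\big|\le2Q\sqrt\alpha\,\|h\|_r\le\frac\kappa2\alpha\|h\|_r^2+\frac2\kappa Q^2\one\{h\ne0\}.$$
Using \eqref{eq:empty} and $D_n=\Psi+\rho$, we conclude that $\Delta\le\E[\Lambda]$, where
$$\Lambda=\alpha\,\ell(h)+\frac2\kappa Q^2\one\{h\ne0\},\qquad \ell(h)=(1+\kappa)\|h\|_r^2-2\langle h,f\rangle.$$

Write $g=u\hat\sigma v$ with $|v|\le1$, taking $v=0$ if $\hat\sigma=0$. If $\hat\sigma>0$ then $H_m=\mu+D_m$. Therefore
\begin{equation}
\hat\ell-\ell(g)=u^2\hat\sigma^2R_0+u\hat\sigma R_1,
\label{eq:val}
\end{equation}
where, with sums over $m<k\le2m$,
\begin{align*}
R_0&=\frac{1+\kappa}{m}\sum\big(r_kv(X_k)^2-\|v\|_r^2\big),\\
R_1&=-\frac2m\sum\big(r_kv(X_k)\xi_k-\langle v,f\rangle\big)+\frac{2D_m}{m}\sum r_kv(X_k)w_k.
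\end{align*}
By Lemma~\ref{lem:small}, the variable
$$R=Q+|\hat\beta-\beta|+|D_M|+\big(|\hat d-d|+|R_1|\big)/u$$
is small.

\paragraph{The first rule.}
If this rule applies, then $\ell(g)\le-(1-2\kappa)\hat d^2-\hat\sigma^2/u+|\hat\ell-\ell(g)|$. We use the three bounds
\begin{gather*}
\hat d^2\ge(1-\kappa)d^2-\frac{u^2R^2}{\kappa},\qquad u\hat\sigma|R_1|\le\frac{\hat\sigma^2}{8u}+2u^5R^2,\\
u^2\hat\sigma^2|R_0|\le\frac{\hat\sigma^2}{8u}+Cu^2\hat\sigma^2\one\{|R_0|>u^{-3}/8\}.
\end{gather*}
Since $\alpha\ge1/2$ and $\alpha(1-2\kappa)(1-\kappa)\ge1-4\kappa$, they give
\begin{equation}
\Lambda\le-(1-4\kappa)d^2+V,\qquad V=\left(Cu^5R^2-\frac{\hat\sigma^2}{4u}\right)_++Cu^2\hat\sigma^2\one\{|R_0|>u^{-3}/8\}.
\label{eq:rule1}
\end{equation}
The first term of $V$ is positive only if $R\ge c\hat\sigma/u^3$, which implies $R\ge cu^2\hat\sigma/\sqrt n$. So \eqref{eq:tail2} applies to it. For the second term, apply Hoeffding's inequality conditionally on $\mathcal F_m$. Together,
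\begin{equation}
\E[V]\le\frac{C\sigma^2}{n}\left(u^6L+\frac{u^5}{n}\right)+Cu^2\sigma^2e^{-cm/u^6}\le\frac{C\sigma^2}{n}\left(\Gamma+n^{-1/2}\right).
\label{eq:V}
\end{equation}

\paragraph{The second rule.}
Let $\omega=\min\{\kappa|\mu|,u^2\hat\sigma/\sqrt n\}$. Since $\langle\psi,f\rangle=\nu\beta$ and $\nu\beta^2=d^2$,
$$\ell(\hat\beta\psi)=\nu\big\{(\hat\beta-\beta)^2-\beta^2+\kappa\hat\beta^2\big\}\le-(1-2\kappa)d^2+CR^2.$$
Under the second rule we therefore have
\begin{equation}
\Lambda\le-(1-4\kappa)d^2+CR^2.
\label{eq:rule2}
\end{equation}
This rule requires $\hat\beta\ne0$, so $H_M=\mu+D_M$, and hence $\omega\le\hat\omega+R\le|\beta|+2R$. If $\Lambda>0$, then \eqref{eq:rule2} forces $|\beta|\le CR$, and so $\omega\le CR$. Thus we also have
\begin{equation}
\Lambda\le CR^2\one\{R\ge c\omega\}.
\label{eq:rule2b}
\end{equation}

\paragraph{The third rule.}
Here $\Lambda=0$. Since $|H_M|\le|\mu|+|D_M|$ always holds, $|\beta|\le\hat\omega+R\le\omega+2R$. As $\nu\le\pi$, this gives $d^2\le2\pi\omega^2+CR^2$, so
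\begin{equation}
\Lambda=0\le-(1-4\kappa)d^2+2\pi\omega^2+CR^2.
\label{eq:rule3}
\end{equation}

\paragraph{Combining the cases.}
By \eqref{eq:rule1} and \eqref{eq:rule2b}, we always have $\Lambda\le V+CR^2\one\{R\ge c\omega\}$. Then \eqref{eq:V} and Lemma~\ref{lem:tail} give \eqref{eq:cv1}. By \eqref{eq:rule1}, \eqref{eq:rule2} and \eqref{eq:rule3}, we always have
$$\Lambda\le-(1-4\kappa)d^2+2\pi\omega^2+CR^2+V.$$
Since $\E[\omega^2]\le\min\{\kappa^2\mu^2,Cu^4\sigma^2/n\}$, this gives \eqref{eq:cv2}. \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

Let $\phi(t,s)=ts/(|t|+s)$ for $s\ge0$. Its partial derivatives are $s^2/(|t|+s)^2$ in $t$ and $t|t|/(|t|+s)^2$ in $s$. So $\phi$ is 1-Lipschitz in each argument.

\paragraph{Removing the centering.}
Let $B=F(\sqrt n\,\muH,e)$. Then $B=F(\sqrt n(\mu+D_n),\xi-D_nw)$, including when $N=0$, where both sides vanish. Put
$$t=\sqrt n(\mu+\Psi),\qquad s=s(\xi),\qquad B^\circ=F(t,\xi).$$
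By the Lipschitz property, $|B-B^\circ|\le\sqrt n|\rho|+5|D_n|/\delta$. Lemma~\ref{lem:small}(b) then gives
\begin{equation}
\|B-B^\circ\|_2\le C\sigma/\sqrt n.
\label{eq:BB}
\end{equation}

Define $G=\E[\xi_1^4/s^2]=\E[n^{-1}\sum_k\xi_k^4/s^2]$. The power mean inequality gives $G\ge\E[s^2]\ge\sigma^2$. Since $|B^\circ|\le3s$, it follows that $\|B\|_2\le C\sqrt G$. Next, $n^{-2/3}\xi_1^2\le s^2\le n^{-2/3}\sum_k\xi_k^2$. Using Jensen's inequality conditionally on $\xi_1$,
\begin{equation}
n^{2/3}\sigma^2\ \ge\ G\ \ge\ n^{2/3}\,\E\left[\frac{\xi_1^4}{\xi_1^2+n\sigma^2}\right]\ \ge\ \frac12n^{2/3}\sigma^2L.
\label{eq:G}
\end{equation}

\paragraph{A covariance bound from monotonicity.}
The variable $B^\circ$ is a function of $\xi_1,\ldots,\xi_n$. Let $B_k^\circ$, $t_k$ and $s_k$ be the values of $B^\circ$, $t$ and $s$ when $\xi_k$ is replaced by zero. Since $\xi_k$ has mean zero and is independent of $B_k^\circ$,
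\begin{equation}
\E[\Psi B^\circ]=\frac1n\sum_{k=1}^n\E\big[\xi_k(B^\circ-B_k^\circ)\big].
\label{eq:loo}
\end{equation}

Suppose $\xi_k>0$. Restoring $\xi_k$ leaves $s(\xi^-)$ unchanged, and adds $\xi_k^3/n$ to both $s(\xi^+)^3$ and $s^3$. The former starts from a value no larger than the latter. By concavity of the cube root, $s(\xi^+)$ therefore increases by at least $s-s_k$. Changing the second argument of $\phi$ from $s_k$ to $s$ loses at most $s-s_k$. Hence
$$B^\circ-B_k^\circ\ge(s-s_k)+\phi(t,s)-\phi(t_k,s).$$
For the first term, $s-s_k\ge(s^3-s_k^3)/(3s^2)=\xi_k^3/(3ns^2)$. For the rest, note that $t-t_k=\xi_k/\sqrt n\le A_n\le s$. So on $[t_k,t]$ the derivative of $\phi(\cdot,s)$ is at least
$$\frac{s^2}{(|t|+A_n+s)^2}\ge\frac{A_n^2}{(|t|+2A_n)^2}.$$
The case $\xi_k<0$ is symmetric, because $F$ is odd. In both cases,
$$\xi_k(B^\circ-B_k^\circ)\ge\frac{\xi_k^4}{3ns^2}+\frac{\xi_k^2}{\sqrt n}\cdot\frac{A_n^2}{(|t|+2A_n)^2}.$$

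We have $\E[A_n^2]=\sigma^2$ and $\E[t^2]=\sigma^2(1+\theta^2)$. By Cauchy--Schwarz,
$$\E\left[\frac{A_n^4}{(|t|+2A_n)^2}\right]\ge\frac{\sigma^4}{\E[(|t|+2A_n)^2]}\ge\frac{\sigma^2}{10(1+\theta^2)}.$$
Substituting in \eqref{eq:loo} yields
\begin{equation}
\E[\Psi B^\circ]\ge\frac{G}{3n}+\frac{\sigma^2}{10\sqrt n\,(1+\theta^2)}.
\label{eq:cov}
\end{equation}

\paragraph{The change in MSE.}
Decompose $(D_n-U)B=\Psi B^\circ+\Psi(B-B^\circ)+(\rho-U)B$. By \eqref{eq:BB}, the mean of the middle term is at most $C\sigma^2/n$ in absolute value. For the last term,
$$\big|\E[(\rho-U)B]\big|\le C\sqrt G\left(\frac\sigma n+\|U\|_2\right)\le\frac{G}{12n}+\frac{C\sigma^2}{n}+Cn\E[U^2].$$
By \eqref{eq:empty}, the left side of the lemma equals $-2Kn^{-1/2}\E[(D_n-U)B]+K^2n^{-2}\E[B^2]$. By \eqref{eq:cov}, this is at most
$$-\frac{KG}{2n^{3/2}}-\frac{K\sigma^2}{5n(1+\theta^2)}+\frac{CK\sigma^2}{n^{3/2}}+\frac{CK}{\sqrt n}\left(n\E[U^2]+\frac{KG}{n^{3/2}}\right).$$
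For large $C_0$ we have $CK/\sqrt n\le\kappa/2\le1/6$. The terms containing $G$ then sum to at most $-KG/(3n^{3/2})$, which by \eqref{eq:G} is at most $-K\sigma^2n^{1/6}L/(6n)$. The lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

The population is now fixed. If $\sigma=0$, then $\muSG=\mu$ whenever $N\ge1$, so assume $\sigma>0$. By \eqref{eq:G} we have $\|B\|_2\le Cn^{1/3}\sigma$, so the shrinkage term is $O_P(n^{-2/3})$. Also $\muH-\mu=\Psi+o_P(n^{-1/2})$. The summand in the theorem is $\xi_k-z_kf(X_k)$, so it remains to show that
\begin{equation}
\sqrt n\,U=\frac1{\sqrt n}\sum_{k=1}^nz_kf(X_k)+o_P(1).
\label{eq:Ulim}
\end{equation}

In probability, $\hat\sigma\to\sigma$, $H_m\to\mu$, $\hat d\to d$ and $\hat\beta\to\beta$. Clipping is a contraction, so
$$|g-f|\le|\hat\eta-\eta|+|H_m-\mu|+|f|\one\{|f|>u\hat\sigma\}.$$
Hence $\|g-f\|_r\to0$ in probability. By \eqref{eq:val}, $\hat\ell\to\ell(f)=-(1-\kappa)\|f\|_r^2$ in probability.

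Suppose $\|f\|_r>0$. Cauchy--Schwarz gives $d^2\le\|f\|_r^2$, so the left side of the first rule has a limit that is at most $-\kappa\|f\|_r^2$. Thus $h=g$ and $J=2m=o(n)$ with probability tending to one. Suppose instead that $\|f\|_r=0$. Then $\beta=0$, and all three candidates for $h$ tend to zero in norm.

In either case $\|h-f\|_r=o_P(1)$ and $n^{-1/2}\sum_{k\le J}z_kf(X_k)=o_P(1)$. Given $\mathcal F_J$, the sum $n^{-1/2}\sum_{k>J}z_k(h-f)(X_k)$ has second moment at most $\|h-f\|_r^2$. This proves \eqref{eq:Ulim}. \qed

\subsection{Proof of Theorem~\ref{thm:ate}}

Let $Y_k(1)\sim N(b+\tau/2,1)$ and $Y_k(0)\sim N(b-\tau/2,1)$. With $\epsilon_k=2I_k-1$, the observed outcome is $b+\epsilon_k\tau/2$ plus standard normal noise. Take independent priors $\tau/2\sim N(0,n^2)$ and $b\sim N(0,9/n)$. In this Gaussian linear model the posterior variance of $\tau$ is
$$\frac{4}{n+n^{-2}-0.9\,(\sum_k\epsilon_k)^2/n}.$$
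By Jensen's inequality, every estimator has prior average MSE at least $(4/n)\{1+0.9/n-O(n^{-2})\}$.

On the other hand, $\MSE(\hat\tau_{\textup{HT}})=(4/n)(1+b^2)$ and
$$\MSE(\hat\tau_{\textup{H\'ajek}})=2a_n+2^{-n}(2b^2+\tau^2/2),$$
where $2a_n=(4/n)\{1+1/n+O(n^{-2})\}$ by \eqref{eq:an}. With $W$ standard normal, the prior average of the smaller MSE is therefore at most
$$\frac4n\left\{1+\frac{\E[\min\{9W^2,1\}]}{n}+O(n^{-2})\right\}.$$
The normal density exceeds $0.37$ on $[-1/3,1/3]$, so
$$\E[\min\{9W^2,1\}]\le1-0.37\int_{-1/3}^{1/3}(1-9y^2)\,dy<0.84.$$
The ratio of the two prior averages thus exceeds $1+0.05/n$ for large $n$, and the claim holds for some $(\tau,b)$. \qed

\end{document}
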